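\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{One exponential moment shows that random deep neural networks are biased towards simple functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of De Palma, Kiani and Lloyd that a random wide ReLU network needs on average at least $(1-o(1))\sqrt{n/(2\pi\ln n)}$ bit flips to change the label of a given string of $n$ bits.
The proof bounds the expectation of one weighted sum over all strings, using the Gaussian moment generating function and the binomial theorem.
It involves no conditioning and no asymptotic expansion, and it gives an explicit inequality for every $n\ge2$.
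A change of measure also yields their asymptotic count of the differently labelled strings, with the original error term and with one omitted term restored.
Two complements establish statements that the original paper supports only informally: the distance bound is asymptotically sharp, and on average at least $n/4$ random flips are needed to change the label.
\end{abstract}

\section{Introduction}
Deep neural networks often generalize well even when they have enough parameters to fit arbitrary labels.
One proposed explanation is that a network with random parameters is already likely to compute a simple function \cite{VCL}.
De Palma, Kiani and Lloyd \cite{DKL} made this precise for infinitely wide networks that classify strings of $n$ bits.
They found that the closest string with a different label lies at a Hamming distance of order $\sqrt{n/\ln n}$.
For a uniformly random classifier this distance is typically one.

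Their proof fixes the output of the network at one string and estimates the expected number of differently labelled strings at one distance from it.
It combines a Taylor expansion of the covariance, the expansion of the Gaussian tail and Stirling's formula.
To pass from this count to a lower bound on the average distance, one must still sum over the smaller distances and integrate over the output.
These steps require uniform estimates, and Ref.~\cite{DKL} treats them informally.

\subsection{Our contribution}
We prove the main theorem of \cite{DKL} in both of its forms.
\begin{itemize}
\item \emph{The distance bound} (Theorem~\ref{thm:main}(a)).
We give weight $n^{-k}$ to each string at distance $k$ and take one exponential moment.
This handles all distances and all values of the output at once.
The count, the three expansions and the uniform estimates are no longer needed, and the core of the proof is the single display \eqref{eq:EZ}.
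\item \emph{The asymptotic count} (Theorem~\ref{thm:main}(b)), which is the formal statement of \cite[Theorem~1]{DKL}.
Here we start from the same exact formula as \cite{DKL}, so the saving is smaller.
One identity, \eqref{eq:tilt}, replaces both Stirling's formula and the tail expansion.
The printed statement needs two corrections, which we explain in Remark~\ref{rem:corr}.
\end{itemize}
Appendices~\ref{app:setup} and~\ref{app:main} contain the whole proof, including the required properties of the covariance.

We add two complements, on which this proof does not depend.
Theorem~\ref{thm:upper} gives the matching upper bound on the distance.
Ref.~\cite{DKL} infers it from the divergence of an expected count, which alone does not show that a differently labelled string is likely to exist.
Theorem~\ref{thm:flips} proves the result of \cite{DKL} on random flips with the constant $1/4$, which was derived there heuristically.

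\subsection{Further related works}
To our knowledge, Ref.~\cite{DKL} contains the only earlier proof of its main theorem.
The closest later result is by the same authors \cite{DKL2}.
It covers real inputs and more general architectures by means of Dudley's theorem and the Borell--TIS inequality, but on bit strings it gives only the order $\sqrt n/(\ln n)^{3/2}$.
Other notions of simplicity for random networks include low entropy \cite{Mingard} and noise stability \cite{JSZ,ADK}.

Our tools are classical.
Bounding a maximum by a sum of exponentials is standard \cite[Section~2.5]{BLM}, and weights that decay with the size of a subset are familiar from model selection \cite{BM}.
The identity \eqref{eq:tilt} combines the method of types \cite[Section~11.1]{CT} with Cram\'er's exponential change of measure.
The Hermite expansion of the covariance is taken from \cite{DFS}.
The proof of Theorem~\ref{thm:upper} is a discrete version of the one-step gradient attack \cite{GSS}, which has been analysed for random networks in \cite{BCGT} and, by Gaussian conditioning, in \cite{MW}.
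It is also close to the greedy search in the experiments of \cite{DKL}.
Theorem~\ref{thm:flips} uses Slepian's comparison method \cite{Slepian} with a process whose first passage times were studied in \cite{Slepian,SS}.

\section{Setup and Gaussian process approximation}\label{sec:setup}
The model is that of \cite{DKL}.
A fully connected network has $L$ hidden layers, activation function $\tau$ and one real output $\phi(x)$.
Its parameters are independent centered Gaussians.
Each bias has variance $\sigma_b^2$, and each weight has variance $\sigma_w^2>0$ divided by the width of the preceding layer.
The label of $x\in\{-1,1\}^n$ is the sign of $\phi(x)$.

As in \cite{DKL}, all results concern the limit of infinite width \cite{Poole,Lee,Matthews}.
In this limit $\phi$ is a centered Gaussian process with
\begin{equation}\label{eq:cov}
\E\,\phi(x)\phi(y)=Q\,F\!\left(1-\tfrac{2h(x,y)}{n}\right),\qquad F(1)=1,
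\end{equation}
where $h$ is the Hamming distance and $Q>0$ and $F$ do not depend on $n$.
Dividing $\phi$ by $\sqrt Q$ changes no label, so we take $Q=1$.
We put
\[
\kappa=F'(1),\qquad \sigma=\sqrt{4\kappa/n},
\]
and assume $0<\kappa<\infty$, as the formulas of \cite{DKL} implicitly do.

Appendix~\ref{app:setup} shows that $F$ is continuously differentiable on $[-1,1]$ and that $F(t)\ge1-\kappa(1-t)$.
Hence
\begin{equation}\label{eq:incr}
\E\,(\phi(x)-\phi(y))^2\le\sigma^2\,h(x,y).
\end{equation}
This is all that the distance bound needs.
The error term of the count also uses the condition
\begin{equation}\label{eq:reg}
F(t)=1-\kappa(1-t)+O\big((1-t)^{3/2}\big)\qquad(t\to1),
\end{equation}
as does the proof in \cite{DKL}.
Appendix~\ref{app:setup} verifies \eqref{eq:reg} for smooth activations such as $\tanh$ and for the ReLU $\tau(s)=s_+=\max\{s,0\}$.
It also shows that $0<\kappa\le1$ for the ReLU.

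Throughout, $g,g_0,g_1,\dots$ are independent standard Gaussians.

\section{Theoretical results}
\subsection{Closest bit string with a different classification}
Fix $x\in\{-1,1\}^n$.
Let $d_n$ be the distance from $x$ to the closest string with a different label, with $d_n=n$ if there is none.
The value predicted for $d_n$ in \cite{DKL} is
\[
h_n^*=\frac{|\phi(x)|}{\sigma\sqrt{\ln n}},\qquad\text{whose mean is}\qquad \E\,h_n^*=\sqrt{\frac{n}{2\pi\kappa\ln n}}.
\]
For $a,z>0$, let $N_n(a,z)$ be the expected number of strings $y$ with $h(x,y)=\lfloor a\sqrt{n/\ln n}\rfloor$ and $\phi(y)<0$, given that $\phi(x)=z$.
The following theorem is proved in Appendix~\ref{app:main}.

\begin{thm}[distance bound and asymptotic count]\label{thm:main}
Let $\phi$ be as in Section~\ref{sec:setup}.
\begin{enumerate}
\item[(a)] Let $n\ge2$.
With probability at least $1-2e^{-\sqrt n}$ we have $d_n\ge\min\{h_n^*,n\}-2\sqrt n/\ln n$.
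Moreover,
\begin{equation}\label{eq:mean}
\E\,d_n\ge\sqrt{\frac{n}{2\pi\kappa\ln n}}-\frac{\sqrt n+\ln2+1/(16\kappa)}{\ln n}.
\end{equation}
For the ReLU, whatever the depth and the variances,
\begin{equation}\label{eq:relu}
\E\,d_n\ge\sqrt{\frac{n}{2\pi\ln n}}-\frac{\sqrt n+1}{\ln n}=(1-o(1))\sqrt{\frac{n}{2\pi\ln n}}.
\end{equation}
\item[(b)] Fix $a,z>0$ and assume \eqref{eq:reg}. As $n\to\infty$,
\begin{equation}\label{eq:count}
\ln N_n(a,z)=\frac a2\sqrt{n\ln n}\left(1-\frac{z^2}{4\kappa a^2}+\frac{2+\ln\frac{\ln n}{a^2}}{\ln n}+O\!\left(\frac1{\sqrt[4]{n\ln n}}\right)\right).
\end{equation}
Thus $N_n(a,z)\to0$ if $a<z/(2\sqrt\kappa)$, and $N_n(a,z)\to\infty$ if $a\ge z/(2\sqrt\kappa)$.
Without \eqref{eq:reg}, formula \eqref{eq:count} holds with $o(1)$ as its error term, and both limits hold for $a\ne z/(2\sqrt\kappa)$.
\end{enumerate}
\end{thm}

\begin{rem}[two corrections]\label{rem:corr}
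First, the summand $2$ in \eqref{eq:count} is missing from \cite[Theorem~1]{DKL}.
The last display of the proof there expands $k(\ln\frac nk+1)$ and drops the term $k$, which exceeds the stated error.
The threshold is unaffected.

Second, that theorem is stated for every activation function, although its proof uses \eqref{eq:reg}.
The error term can fail without this condition, as an example at the end of Appendix~\ref{app:main} shows.
\end{rem}

The lower bound in part (a) is asymptotically exact, as we prove in Appendix~\ref{app:upper}.

\begin{thm}[matching upper bound]\label{thm:upper}
Let $\phi$ be as in Section~\ref{sec:setup}.
Then $\E|d_n-h_n^*|=o(\sqrt{n/\ln n})$.
In particular, $\E\,d_n\sim\sqrt{n/(2\pi\kappa\ln n)}$.
\end{thm}

\subsection{Random bit flips}
Flip the bits of $x$ one at a time, in an order that is independent of $\phi$.
Let $T_n$ be the first step at which the label changes, with $T_n=n$ if it never does.
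Ref.~\cite{DKL} shows that $\E\,T_n\ge t_0n$ for an unspecified $t_0>0$.
Appendix~\ref{app:flips} gives an explicit constant.

\begin{thm}[random bit flips]\label{thm:flips}
Let $\phi$ be as in Section~\ref{sec:setup}.
For every $n\ge1$ we have $\E\,T_n\ge n/(4\max\{1,\kappa\})$.
In particular, $\E\,T_n\ge n/4$ for the ReLU.
\end{thm}

\subsection{Heuristic argument}
This subsection only motivates the weights, and no proof relies on it.
Flipping bit $i$ moves the output by roughly $\sigma g_i$.
Up to logarithms, $\sqrt n$ flips are needed, and $\sqrt n$ of the $g_i$ exceed $\sqrt{\ln n}$.
A well chosen flip should therefore gain about $\sigma\sqrt{\ln n}$, which explains $h_n^*$.
This suggests comparing the gain at a string $y$, measured in units of $\sigma\sqrt{\ln n}$, with the number of flips $h(x,y)$.
The proof raises $n$ to the difference of the two and sums over $y$.

\section{Conclusions}
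In the Gaussian process limit, the bound $\sqrt{n/(2\pi\kappa\ln n)}$ follows, with its sharp constant, from the increment inequality \eqref{eq:incr} and the binomial theorem.
Finer information on the covariance is needed only for the count and for the upper bound.
The key estimate \eqref{eq:EZ} uses Gaussianity only through a moment generating function, so it holds for any random function on the cube with the same sub-Gaussian increments.
We have not treated networks of finite width or trained networks.

\appendix
\section{Setup and Gaussian process approximation}\label{app:setup}
The covariance of the limiting process is defined layer by layer \cite{Poole,Lee}.
We have $F=f_{L+1}\circ\dots\circ f_1$, where
\[
f_1(t)=\frac{\sigma_w^2t+\sigma_b^2}{Q_1},\qquad
f_l(t)=\frac{\sigma_w^2\,\E\big[\tau(\sqrt{Q_{l-1}}\,U)\,\tau(\sqrt{Q_{l-1}}\,V)\big]+\sigma_b^2}{Q_l}\quad(l\ge2).
\]
Here $U,V$ are standard Gaussians with correlation $t$, and $Q_l\in(0,\infty)$ is determined by $f_l(1)=1$.

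\paragraph{General activations.}
The orthonormal Hermite polynomials satisfy $\E\,H_j(U)H_k(V)=\delta_{jk}t^k$.
If $\tau(\sqrt{Q_{l-1}}\,\cdot)=\sum_k\alpha_kH_k$, the expectation above is therefore $\sum_k\alpha_k^2t^k$.
So each $f_l$, and hence $F$, is a power series with nonnegative coefficients that sum to one.
Since $\kappa<\infty$, the series for $F'$ converges uniformly on $[-1,1]$, and $|F'|\le\kappa$ there.
This gives $F(t)\ge1-\kappa(1-t)$.

If $\tau'$ and $\tau''$ are bounded, differentiating the Hermite series twice gives $\sum_kk(k-1)\alpha_k^2<\infty$.
Then $F''$ is bounded and \eqref{eq:reg} holds.

\paragraph{The ReLU.}
We use the formula $\E\,U_+V_+=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/(2\pi)$ of \cite{CS}.
For $l\ge2$ it gives
\[
f_l'(t)=\gamma_l\left(1-\frac{\arccos t}{\pi}\right)=\gamma_l+O(\sqrt{1-t}),\qquad
\gamma_l=\frac{\sigma_w^2Q_{l-1}}{\sigma_w^2Q_{l-1}+2\sigma_b^2}\in(0,1],
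\]
while $f_1'$ is a constant $\gamma_1\in(0,1]$.
Every $f_l$ fixes $1$ and is $1$-Lipschitz, so the chain rule gives $F'(t)=\prod_l\gamma_l+O(\sqrt{1-t})$.
Hence $0<\kappa\le1$, and integration gives \eqref{eq:reg}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\paragraph{Part (a).}
Put $\beta=\sqrt{\ln n}/\sigma$, so that $e^{\beta|\phi(x)|}=n^{h_n^*}$, and define
\[
Z=\sum_{y\in\{-1,1\}^n}n^{-h(x,y)}\,e^{\beta|\phi(x)-\phi(y)|},\qquad
\Delta=\big(\min\{h_n^*,n\}-d_n\big)_+.
\]
We claim that $n^\Delta\le Z$.
If $\Delta=0$, the term $y=x$ suffices.
Otherwise $d_n<n$, so some $y$ at distance $d_n$ has the other label.
For this $y$ we have $|\phi(x)-\phi(y)|\ge|\phi(x)|$, and its term is at least $n^{h_n^*-d_n}$.

A centered Gaussian $X$ satisfies $\E\,e^{\beta|X|}\le2e^{\beta^2\E X^2/2}$.
By \eqref{eq:incr} and the binomial theorem,
\begin{equation}\label{eq:EZ}
\E\,n^\Delta\le\E\,Z\le2\sum_yn^{-h(x,y)}\,n^{h(x,y)/2}=2\left(1+\frac1{\sqrt n}\right)^n\le2e^{\sqrt n}.
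\end{equation}
Markov's inequality gives $\PP(\Delta\ge2\sqrt n/\ln n)\le2e^{-\sqrt n}$, and Jensen's inequality gives $\E\,\Delta\le(\sqrt n+\ln2)/\ln n$.
To remove the cap at $n$, use $(s-n)_+\le s^2/(4n)$:
\begin{equation}\label{eq:deficit}
\E\,(h_n^*-d_n)_+\le\E\,\Delta+\frac{\E\,(h_n^*)^2}{4n}\le\frac{\sqrt n+\ln2+1/(16\kappa)}{\ln n}.
\end{equation}
This proves \eqref{eq:mean}.
For the ReLU, \eqref{eq:incr} also holds with $\kappa$ replaced by $1$, and the same argument gives \eqref{eq:relu}. \qed

\paragraph{Part (b).}
Take $n$ large and put
\[
k=\lfloor a\sqrt{n/\ln n}\rfloor,\qquad p=k/n,\qquad\rho=F(1-2p),\qquad u=\frac{z\rho}{\sqrt{1-\rho^2}}>0.
\]
At distance $k$ from $x$ we can write $\phi(y)=\rho\,\phi(x)-\sqrt{1-\rho^2}\,g$ with $g$ independent of $\phi(x)$.
Shifting the Gaussian density by $u$ gives
\begin{equation}\label{eq:tilt}
N_n(a,z)=\binom nk\PP(g>u)=\frac{e^{-u^2/2}}{p^k(1-p)^{n-k}}\cdot\PP\big(\mathrm{Bin}(n,p)=k\big)\cdot\E\big[e^{-ug}\mathbf 1_{g>0}\big].
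\end{equation}
The middle factor lies in $[\frac1{n+1},1]$, because $k=np$ is the most likely of $n+1$ values.
The last factor lies in $[e^{-u}/3,1]$, because $\PP(0<g<1)>1/3$.
Since $(k-n)\ln(1-p)=k+O(k^2/n)=k+O(1)$, we get
\begin{equation}\label{eq:general}
\ln N_n(a,z)=k\ln\frac{en}k-\frac{u^2}2+O(u+\ln n).
\end{equation}
By \eqref{eq:reg}, $1-\rho^2=4\kappa p\,(1+O(\sqrt p))$, so $u^2=z^2/(4\kappa p)+O(p^{-1/2})$.
Therefore
\[
\ln N_n(a,z)=k\ln\frac{en}k-\frac{z^2n}{8\kappa k}+O\big(\sqrt[4]{n\ln n}\big).
\]
The two main terms have derivative $O(\ln n)$ in $k$, so we may replace $k$ by $a\sqrt{n/\ln n}$.
The result is \eqref{eq:count}.

The limits follow from the sign of $1-z^2/(4\kappa a^2)$.
When this quantity is zero, the next term is eventually positive and dominates the error, so $N_n(a,z)\to\infty$.
Without \eqref{eq:reg} we still have $u^2\sim z^2/(4\kappa p)$, and \eqref{eq:general} gives the last assertion. \qed

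\paragraph{The example for Remark~\ref{rem:corr}.}
The function $t+\frac45(1-t)^{5/4}=\sum_jb_jt^j$ has $b_j\ge0$ and $\sum_jb_j=1$.
It equals $F$ for $L=1$, $\sigma_w=1$, $\sigma_b=0$ and $\tau=\sum_j\sqrt{b_j}\,H_j$.
Here $\kappa=1$, but $u^2-z^2/(4p)$ has exact order $p^{-3/4}$.
By \eqref{eq:general}, the error in $\ln N_n(a,z)$ has order $(n\ln n)^{3/8}$, which exceeds $(n\ln n)^{1/4}$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We flip together the bits that individually lower the output the most.
Let $x^S$ be $x$ with the bits in $S$ flipped, and put
\[
\rho_k=F(1-\tfrac{2k}n),\qquad
c_k=\frac{\rho_{k-1}-\rho_{k+1}}{\sqrt{1-\rho_2}},\qquad
\xi_i=\frac{\frac1n\sum_j\phi(x^{\{j\}})-\phi(x^{\{i\}})}{\sqrt{1-\rho_2}}.
\]
By \eqref{eq:cov}, for $|S|=k$ with $1\le k<n$,
\[
\E\,\xi_i\xi_j=\delta_{ij}-\tfrac1n,\qquad
\E\,\phi(x^S)\,\xi_i=-c_k\left(\mathbf 1_{i\in S}-\tfrac kn\right).
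\]
Thus $\xi$ has the law of $(g_i-\bar g)_{i=1}^n$, where $\bar g$ is the average of $g_1,\dots,g_n$.
Moreover, for each fixed $S$,
\begin{equation}\label{eq:regress}
\phi(x^S)=R_S-c_k\sum_{i\in S}\xi_i,
\end{equation}
where the centered Gaussian $R_S$ is uncorrelated with $\xi$.
It is therefore independent of $\xi$ and has variance at most one.

Fix $0<\theta<1$, put $\mu=\theta\sqrt{\ln n}$ and $K=\lfloor\sqrt n\ln n\rfloor$, and take $n$ large.
Since $F'$ is continuous at $1$, we have $c_k\ge\theta\sigma$ for all $1\le k\le K$.
The number of $i\le n$ with $g_i>\mu+1$ is binomial, with mean
\[
m\ge\frac{n\,e^{-(\mu+2)^2/2}}{\sqrt{2\pi}}=n^{1-\theta^2/2-o(1)}\ge2K.
\]
By Chebyshev's inequality this number is below $K$ with probability at most $4/m\le2/K$.
Also $\PP(\bar g>1)\le1/n\le1/K$.
Hence, outside an event of probability at most $3/K$, at least $K$ of the $\xi_i$ exceed $\mu$.

For $1\le k\le K$, let $S$ index the $k$ largest $\xi_i$.
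By the symmetry $\phi\mapsto-\phi$, the probability that $d_n>k$ is twice the probability that $\phi>0$ on the whole ball of radius $k$ around $x$.
Conditioning on $\xi$ fixes $S$, so \eqref{eq:regress} gives
\[
\PP(d_n>k)\le2\,\PP\big(\phi(x^S)>0\big)\le2\,\PP(g>\theta\sigma k\mu)+\frac6K=\PP(h_n^*>\theta^2k)+\frac6K.
\]
At $k=K$ the last probability is $e^{-\Omega(\ln^3n)}\le1/K$, so $\PP(d_n>k)\le7/K$ for all $k\ge K$.
Summing over $0\le k<n$,
\[
\E\,d_n\le1+\theta^{-2}\,\E\,h_n^*+\frac{7n}K=\big(\theta^{-2}+o(1)\big)\,\E\,h_n^*.
\]
Finally, $|d_n-h_n^*|=d_n-h_n^*+2(h_n^*-d_n)_+$.
The theorem follows from \eqref{eq:deficit}, since $\theta$ can be taken arbitrarily close to one. \qed

\section{Proof of Theorem \ref{thm:flips}}\label{app:flips}
We use two classical facts.
\begin{itemize}
\item If $X,Y$ are centered Gaussian vectors with $\E X_i^2=\E Y_i^2$ and $\E X_iX_j\ge\E Y_iY_j$ for all $i,j$, then $\PP(\min_iX_i>0)\ge\PP(\min_iY_i>0)$ \cite{Slepian}.
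\item If $B$ is a standard Brownian motion and $M_t=\max_{s\le t}B_s$, then $2M_t-B_t$ has the law of $\sqrt{t(g_1^2+g_2^2+g_3^2)}$ \cite{Pitman}.
\end{itemize}
Fix the order of the flips, and let $X_i$ be the output after $i$ flips.
Put $\lambda=\max\{1,\kappa\}$ and $Y_i=B_1-2B_{\lambda i/n}$ for $0\le i<n/\lambda$.
Then
\[
\E\,Y_iY_j=1-\tfrac{2\lambda|i-j|}n\le F\left(1-\tfrac{2|i-j|}n\right)=\E\,X_iX_j,
\]
with equality for $i=j$.
For $0\le k<n/\lambda$ and $t=\lambda k/n$, the two facts give
\[
\PP(T_n>k)=2\,\PP\Big(\min_{0\le i\le k}X_i>0\Big)\ge2\,\PP(B_1-B_t>2M_t-B_t)=\PP(W>t),
\]
where $W=g_0^2/(g_0^2+g_1^2+g_2^2+g_3^2)$.
In the last step we used that $B_1-B_t$ has the law of $\sqrt{1-t}\,g_0$ and is independent of $2M_t-B_t$.
Summing over $k$ gives $\E\,T_n\ge(n/\lambda)\,\E\,W$, and $\E\,W=1/4$ by symmetry. \qed

\begin{thebibliography}{99}
\bibitem{VCL} G. Valle-P\'erez, C. Q. Camargo and A. A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. ICLR, 2019.
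\bibitem{DKL} G. De Palma, B. T. Kiani and S. Lloyd. Random deep neural networks are biased towards simple functions. NeurIPS, 2019. arXiv:1812.10156.
\bibitem{DKL2} G. De Palma, B. T. Kiani and S. Lloyd. Adversarial robustness guarantees for random deep neural networks. ICML, 2021. arXiv:2004.05923.
\bibitem{Mingard} C. Mingard, J. Skalse, G. Valle-P\'erez, D. Mart\'inez-Rubio, V. Mikulik and A. A. Louis. Neural networks are a priori biased towards Boolean functions with low entropy. arXiv:1909.11522, 2019.
\bibitem{JSZ} J. Jonasson, J. E. Steif and O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.
\bibitem{ADK} E. Araya, M. Datres and G. Kutyniok. Random spiking neural networks are stable and spectrally simple. arXiv:2511.00904, 2025.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
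\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268, 2001.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Second edition, Wiley, 2006.
\bibitem{DFS} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{GSS} I. J. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572, 2014.
\bibitem{BCGT} S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863, 2021.
\bibitem{MW} A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
\bibitem{Slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41:463--501, 1962.
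\bibitem{SS} L. A. Shepp and D. Slepian. First-passage time for a particular stationary periodic Gaussian process. \emph{J. Appl. Probab.}, 13:27--38, 1976.
\bibitem{Poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{Lee} J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. ICLR, 2018.
\bibitem{Matthews} A. G. de G. Matthews, J. Hron, M. Rowland, R. E. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. ICLR, 2018.
\bibitem{CS} Y. Cho and L. K. Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem{Pitman} J. W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. \emph{Adv. Appl. Probab.}, 7:511--526, 1975.
\end{thebibliography}

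\end{document}
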